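# When Is a Watermark an Object?

Claude

*Autonomous unpublished manuscript*

## Footprints, Stamps and Memory over All Dictionaries

**Abstract.** Li et al. (2026) classify a watermark by its *footprint*, the number of coordinates it marks, and note that this number depends on the basis. We ask how small it can be made over all representations of the text.

Give $N$ users independent keys. Let the source be stationary ergodic with entropy rate $h$, and let each token carry $J$ nats about the key, so that attribution becomes possible at length $n^\star=\log N/J$. The least footprint of a length-$n$ text is its information mass, $\min\{nJ,\log N\}$ nats. If the marked coordinates must be readable on their own, like a stamp, there is a discontinuity. Under a separation condition that tournament samplers satisfy, the smallest stamp has size $nh$ before $n^\star$, the size of the whole compressed text. After $n^\star$ it has size $\log N$.

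Finding the stamp takes much more memory than storing it. For memoryless sources, one-pass attribution with $M$ nats of memory has threshold $nB(M/n)=\log N$, where $B$ is the information-bottleneck curve of the sampler. We prove this at every signal strength for readers that receive the keys online. For weak marks and $n=O(n^\star)$, we prove it against all read-once branching programs built with full knowledge of the keys.

## 1. Introduction

Here are two ways to tie a string of fair bits to one of $2^{32}$ users. The first writes the user's number into the first 32 positions. The second gives each user a random key string and makes every bit agree with the key with probability $0.58$. In the terminology of Li et al. (2026), the first is an *embedding* watermark, an object inside the text. The second is a *biasing* watermark, a property of its law.

Li et al. point out that this classification depends on coordinates. The Tree-Ring image watermark is spread over all spatial coordinates and is small in the Fourier basis. They judge that almost no other deployed scheme has a representation in which it is small, but they do not optimize over representations. We carry out that optimization:

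> How small can a watermark be made by rewriting the text?

**Three notions of size.** A *checksum* occupies few coordinates but means nothing without the rest of the text. A *stamp* can be cut out and read alone. The *memory* of a one-pass reader is what must be kept while the text goes by. For the first watermark above, all three have 32 bits. For the second they differ.

| Size in nats, to first order | $n<n^\star$ | $n>n^\star$ |
|---|---|---|
| Least footprint (checksums allowed) | $nJ$ | $\log N$ |
| Least stamp | $nh$ | $\log N$ |
| Least memory for attribution | attribution impossible | $nB^{-1}(\log N/n)$ |

**Contributions.**

- **Footprint equals mass (Theorem 3.1).** A dictionary fixed before the keys are drawn turns the watermark into a checksum of $nJ$ nats.
- **A stamp appears at the attribution length (Theorem 3.2).** The least stamp shrinks there by the factor $h/J$. Between the two sizes, the distance to the nearest stamp is asymptotically the optimal attribution error.
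- **Before that length, knowing the keys does not help compression (Theorem 3.4).** This follows from a soft-covering lemma that holds for all statistics of the text at once.
- **A sharp memory–length trade-off (Theorem 3.5).** In coding terms, we determine the one-pass space needed to decode a random code, including its leading constant. To our knowledge no earlier streaming bound does this.

**What is imported and what is new.** The profile and the footprint come from Li et al. The attribution threshold, the hashing lemma and the bottleneck coding theorem are classical, and our constructions are short applications of them. The main work is in the converses, where the dictionary or reader may be designed after seeing every key.

**Why this question.** Li et al. identify lengths at which a text is marked but anonymous. For independent keys, our results show that these are the lengths at which the mark is a property of the whole text in every representation.

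**Organization.** Section 2 gives the model and Section 3 the results. Section 4 treats examples. Sections 5–7 cover related work, limitations and conclusions. Appendix A contains the proofs.

## 2. Model: watermarks and dictionaries

**Source, sampler, keys.** Logarithms are natural. Tokens lie in an alphabet $\Sigma$ of size $q$. The natural law $p$ is stationary ergodic with entropy rate $h$, and $\pi_t=p(\cdot\mid x_{<t})$.

Given a next-token law $\pi$ and a key symbol $u\sim\mu$, the *sampler* emits token $a$ with probability $\pi(a)w_{\pi,a}(u)$. We assume
$$\sum_a\pi(a)w_{\pi,a}(u)=1,\qquad \int w_{\pi,a}\,d\mu=1 .$$
The second condition says that the sampler is distortion-free. A key $k=(k(1),\dots,k(n))\sim\mu^n$ produces the text law
$$p_k(x)=p(x)\ell_x(k),\qquad \ell_x(k)=\prod_t w_{\pi_t,x_t}(k(t)).$$

The *registry* $\kappa=(k_1,\dots,k_N)$ consists of independent keys. The user $S$ is uniform, $K=k_S$, and $X\sim p_K$. Write $p_s=p_{k_s}$, $\hat p=N^{-1}\sum_sp_s$ and $\iota=\log\ell_X(K)$. Let $P_e(\kappa)$ be the least attribution error.

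We write $\mathbb E_0$ for expectation over $X\sim p$. For a function $g$ of the key, put
$$\mu[g]=\int g\,d\mu^n,\qquad \hat\mu[g]=\frac1N\sum_sg(k_s).$$

**Assumption 2.1.** The mutual information $j(\pi)$ between one key symbol and its token is continuous in $\pi$, and $J:=\mathbb E_0\,j\big(p(\cdot\mid X_{-\infty}^{0})\big)>0$.

Then $J\le h$. Put $n^\star=\log N/J$. Limits are taken as $N\to\infty$, with $n=\Theta(\log N)$ except in Section 3.4. The next condition is used only for the stamp converse.

**Assumption 2.2 (Separation).** For each $\beta>0$ there is $c>0$ such that
$$\int\sqrt{w_{\pi,a}w_{\pi',a'}}\,d\mu\le e^{-c}$$
whenever $a\ne a'$, $\pi(a)>0$ and $0<\pi'(a')\le1-\beta$.

**Definition 2.3 (Dictionary, footprint, stamp).** A *dictionary* is an injective map $\phi:\Sigma^n\to\Sigma^{n'}$, for any $n'$. It may depend on $\kappa$. Put $Y=\phi(X)$. The *profile* is $\nu(t)=I_\kappa(S;Y_t\mid Y_{<t})$, where $I_\kappa$ is mutual information for the fixed registry.

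Laws $p'_1,\dots,p'_N\ll p$ have *footprint* $T$ in $\phi$ if, for every $t\notin T$, their conditional laws of $Y_t$ given $Y_{<t}$ equal the natural one. They form a *stamp* of size $m$ if $T=\{1,\dots,m\}$. Define
$$d_\kappa(m)=\inf\frac1N\sum_s\mathrm{TV}(p_s,p'_s),$$
where the infimum is over all dictionaries and all families with $|T|\le m$. Define $d^{\rm st}_\kappa(m)$ in the same way over stamps.

In a stamp, $Y_{\le m}$ is a sufficient statistic for the user. A general footprint may be readable only together with the coordinates before it.

### 2.1 Useful tools

**Fact 2.4 (Attribution length).** We have $\iota/n\to J$ in $L^1$, and
$$\Pr[\iota\le\log(N/n)]-\tfrac1n\ \le\ \mathbb E P_e\ \le\ \Pr[\iota\le\log(Nn)]+\tfrac1n .$$

The inequalities are the standard threshold bounds for random codes. For the limit, the terms $\log w_{\pi_t,X_t}(K(t))-j(\pi_t)$ are martingale differences with bounded second moments. Also $n^{-1}\sum_tj(\pi_t)\to J$, by martingale convergence, continuity and the ergodic theorem.

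**Fact 2.5 (Contraction; Ledoux and Talagrand, 1991, proof of Theorem 4.12).** Let $\sigma_s$ be independent uniform signs, $G$ convex and increasing, and $\varphi$ 1-Lipschitz with $\varphi(0)=0$. For bounded $\mathcal Y\subset\mathbb R^N$,
$$\mathbb E\,G\Big(\sup_{y\in\mathcal Y}\sum_s\sigma_s\varphi(y_s)\Big)\le\mathbb E\,G\Big(\sup_{y\in\mathcal Y}\sum_s\sigma_sy_s\Big).$$

For a memoryless source with full-support token law $\pi$, put $w_a=w_{\pi,a}$. For a law $Q$ on $\Sigma$, put $w_Q=\sum_aQ(a)w_a$ and $\Psi(Q)=\int w_Q\log w_Q\,d\mu$. The *bottleneck curve* is
$$B(r)=\max\{\mathbb E\Psi(Q):\ Q\text{ random},\ \mathbb EQ=\pi,\ \mathbb E\,\mathrm{KL}(Q\|\pi)\le r\}.$$
Equivalently, it is the largest $I(K(1);V)$ over chains $K(1)\to X_1\to V$ with $I(X_1;V)\le r$.

**Fact 2.6 (Bottleneck; Ahlswede and Csiszár, 1986; Anantharam et al., 2013).** $B$ is concave and nondecreasing. The maximum of $n^{-1}I(K;f(X))$ over functions $f$ with at most $e^{nr}$ values tends to $B(r)$. Moreover,
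$$\eta:=\lim_{r\downarrow0}\frac{B(r)}r=\sup_{Q\ne\pi}\frac{\Psi(Q)}{\mathrm{KL}(Q\|\pi)}\le1 .$$

In particular, $B$ is $\eta$-Lipschitz and $tB(M/t)$ is nondecreasing in $t$.

## 3. Results

Throughout, $\delta\in(0,1)$ is fixed.

### 3.1 The least footprint is the mass

Put $\Phi=\min\{nJ,\log N\}$. To first order, this is the mass $\|\nu\|_1=I_\kappa(S;X)$.

**Theorem 3.1 (Least footprint).** If $m\log q\ge(1+\delta)\Phi$, then $\mathbb E\,d_\kappa(m)\to0$. If $m\log q\le(1-\delta)\Phi$, then $\mathbb E\,d_\kappa(m)\to1$. When $m\log q\ge(1+\delta)nJ$, the dictionary can be chosen independently of the registry, with the last $m$ coordinates marked.

*Proof sketch.* About $n(h-J)$ nats of a random hash of the text are uniform, with or without the key. Write the hash first. Another $nJ$ nats then identify the text. ∎

### 3.2 A stamp appears at the attribution length

**Theorem 3.2 (Least stamp).** Suppose Assumption 2.2 holds.

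1. If $q^m\ge Nn^3$, then $\mathbb E\big(d^{\rm st}_\kappa(m)-P_e(\kappa)\big)_+\to0$.
2. If $q^m\le e^{(h-\delta)n}$, then $\mathbb E\,d^{\rm st}_\kappa(m)\ge\Pr[\iota\le\log(N/n^2)]-o(1)$.
3. If both conditions hold and $\Pr[|\iota-\log N|\le2\log n]\to0$, then $\mathbb E\,|d^{\rm st}_\kappa(m)-P_e(\kappa)|\to0$.

Consequently, for any fixed mean error in $(0,1)$, the least stamp size satisfies
$$m\log q=(1+o(1))\begin{cases}nh,&n\le(1-\delta)n^\star,\\ \log N,&n\ge(1+\delta)n^\star.\end{cases}$$

*Proof sketch.* When attribution succeeds, the decoded user and a rounded likelihood form a stamp. Otherwise the posterior on users is spread over a long list. Texts that differ in many uncertain positions have nearly orthogonal posteriors, so a sufficient statistic must tell them apart. ∎

The last hypothesis of part 3 holds whenever $n/n^\star$ stays away from 1. For a memoryless source with $\operatorname{Var}\iota>0$, the central limit theorem gives it throughout the transition.

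Part 1 needs neither separation nor an upper bound on $n$. Hence, for $n\gg\log N$, every scheme in our model is close to an embedding scheme in some dictionary.

### 3.3 How far the profile can be concentrated

A few coordinates of an anonymous text cannot hold the entire mark. To find how much they can hold, we use the following lemma, which also drives the memory bounds.

**Lemma 3.3 (Uniform covering).** Let $\xi_1,\dots,\xi_N$ be independent. Let $\mathcal F$ be a finite family of functions with $|f|\le L$ and $N^{-1}\sum_s\mathbb E|f(\xi_s)|\le1$. Let $0<\varepsilon\le1$. Except with probability $2|\mathcal F|(L/\varepsilon+1)e^{-N\varepsilon^2/(16L)}$,
$$\Big|\frac1N\sum_s\Big[(g(\xi_s)-\tau)_+-\mathbb E(g(\xi_s)-\tau)_+\Big]\Big|\le2\varepsilon$$
simultaneously for all $g\in\operatorname{conv}\mathcal F$ and all $\tau\ge0$.

**Theorem 3.4 (Profile envelope).** If $n\le(1-\delta)n^\star$, then
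$$\mathbb E_\kappa\max_f\big|I_\kappa(S;f(X))-I(K;f(X))\big|=o(n).$$
The maximum is over all functions of the text, and the second information is computed with a fresh key. For a memoryless source, in probability,
$$\max_\phi\sum_{t\le m}\nu(t)=o(n)+\begin{cases}nB(m\log q/n),&n\le(1-\delta)n^\star,\\ \min\{m\log q,\log N\},&n\ge(1+\delta)n^\star.\end{cases}$$

*Proof sketch.* The likelihood of any value of $f$ is a convex combination of the functions $\ell_x$. Lemma 3.3 compares its distribution over the registry with its distribution over fresh keys. ∎

The initial slope of the best cumulative profile therefore jumps from $\eta$ to $1$.

### 3.4 Reading in one pass

Let the source be memoryless. A *reader with memory $M$* has at most $e^M$ states. It updates by $Z_t=F_t(Z_{t-1},X_t)$, and finally names a user from $Z_n$ and the whole registry.

In general the maps $F_t$ may depend on the registry in any way. A reader is *online* if $F_t$ depends only on the key symbols $k_s(i)$ with $i\le t$, together with an advice string computed from the whole registry. Access to keys and advice costs no memory.

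**Theorem 3.5 (Memory–length trade-off).**

**(a)** If $nB(M/n)\ge(1+\delta)\log N$, some reader whose updates ignore the registry succeeds with probability tending to 1.

Now suppose $nB(M/n)\le(1-\delta)\log N$.

**(b)** There is $c>0$, depending only on $\delta$, $\pi$ and the sampler, with the following property. If $n\le N^c$, then for any online reader with at most $N^c$ bits of advice, with probability $1-o(1)$ over the registry, its success probability is at most $N^{-c}$.

**(c)** For every $\Lambda\ge1$ there are $\theta_0,c>0$, depending only on $\delta,\Lambda,\pi$, with the following property. Fix a sampler with $|w_a-1|\le\theta\le\theta_0$ for all $a$, and let $n\le\Lambda\log N/\theta^2$. With probability $1-o(1)$ over the registry, *every* reader has success probability at most $N^{-c}$.

*Proof sketch.* Part (a) quantizes short blocks and decodes at the end. In (b), each new column of the registry is fresh, so Lemma 3.3 applies one token at a time.

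Part (c) has no fresh columns. A union bound over readers also fails, because a reader can have many more parameters than the registry. Instead we split its states into pieces whose likelihoods are dominated by product functions. Product functions form a small fixed family, to which Lemma 3.3 applies. The splitting costs $O(\log N)$ nats of extra memory, which carry only $O(\theta^2\log N)$ nats about the key. ∎

Since $nB(M/n)\le\eta M$, these readers need $(1-\delta)\log N/\eta$ nats at every length covered by the theorem.

## 4. The framework applied

**Tournament sampling.** Let $u$ be uniform on $\{\pm1\}^\Sigma$, and set
$$w_{\pi,a}(u)=1+\tfrac\theta2\Big(u(a)-\sum_b\pi(b)u(b)\Big),\qquad0<\theta\le1 .$$
At $\theta=1$ this is one layer of the two-candidate tournament of Dathathri et al. (2024), with fresh binary scores.

Under $w_{\pi',a'}\mu$, the mean of $u(a')$ is $\frac\theta2(1-\pi'(a'))$. Under $w_{\pi,a}\mu$ with $a\ne a'$, it is nonpositive. This gives Assumption 2.2. Further layers do not change the posterior of the first layer's scores, so they preserve the assumption.

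For the displayed sampler, the per-token divergence is at most $\Delta=\theta^2/4$. The stamp therefore shrinks at $n^\star$ by a factor of at least $h/\Delta$.

**The opening example.** Take fair bits $a,u\in\{\pm1\}$ and $w_a(u)=1+\theta au$. Put $b(y)=\log2-H_{\rm b}(\frac{1-y}2)$, where $H_{\rm b}$ is binary entropy. Wyner and Ziv (1973) give $B(b(y))=b(\theta y)$, so $\eta=\theta^2$. The threshold curve is
$$n=\frac{\log N}{b(\theta y)},\qquad M=\frac{b(y)}{b(\theta y)}\log N,\qquad0<y\le1 .$$

For $\theta=0.16$ and $N=2^{32}$, the first-order formulas give $n^\star\approx1725$. The stamp falls there from about 1725 bits to 32. An online reader needs about 1725 bits of memory at that length, and still about 1250 on much longer texts.

**Independent keys matter.** Split the user's number into $\sqrt n$ parts, and encode each on its own stretch of $\sqrt n$ tokens at a rate below $J$. A reader can then decode as it goes, with $\log N+O(\sqrt n)$ nats of memory. The two key assignments have the same first-order attribution length, but their memory costs differ by a factor of about $1/\eta$ or more.

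## 5. Related work

**Watermark forensics.** Li et al. (2026) fix one dictionary for each scheme. He et al. (2026) study rates and errors for multi-bit watermarks. We know of no earlier optimization of the footprint or profile over dictionaries.

**Blind compression.** Koashi and Imoto (2001) found the rate needed to preserve a product ensemble. Anshu, Leung and Touchette (2019) proved a classical incompressibility bound that tolerates constant error, and Kuroiwa (2026) proved an exponential strong converse. These results concern full product ensembles. Theorem 3.2 concerns a random subfamily known to the compressor, allows ergodic sources, and locates the subfamily size at which incompressibility begins. Our criterion, a nearby family with a small sufficient statistic, is more demanding than their randomized reconstruction.

**Compression with a known codebook.** Wu and Xie (2009) showed that knowing a random codebook of rate above the mutual information does not help lossless compression of the output. Schieler and Cuff (2014) treated lossy compression of a word from a known random codebook. Sanderovich et al. (2008) obtained the bottleneck rate for relays that do not know the codebook, and Theorem 3.5(a) is a one-pass form of that result.

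Theorem 3.4 covers every statistic and every source in our model. Lemma 3.3 has the doubly exponential form of Cuff's (2015) soft-covering lemma. It controls nonlinear functionals of all mixtures of likelihoods, where soft covering controls their means.

**Streaming decoding.** Haramaty, Lee and Viola (2017) derived decoding lower bounds from bounded independence plus noise. Forbes and Kelley (2018) showed that a $2k$-wise independent string plus constant noise fools width-$w$ read-once programs with error $nw2^{-k/2}$. For $N$ codewords, that bound reaches memory $O(\log N)$. Theorem 3.5(c) reaches order $\log N/\theta^2$ with the sharp constant. Their conclusion, indistinguishability, is stronger than failure to decode, and it holds for explicit codes.

In noisy parity learning (Garg et al., 2021; arXiv:2612.49123), each sample brings a random equation that costs memory to retain, whereas our keys are free. Gupta, Guruswami and Singhal (2024) study adversarial errors with memory far below the message length. The use of $\eta$ to price stored or transmitted bits is familiar from distributed estimation (Hadar et al., 2019).

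**Proof techniques.** Lemma A.2 is a length-uniform strong converse in the line of Ahlswede, Gács and Körner (1976). We prove it by change of measure, as in Tyagi and Watanabe (2020). Lemma A.3 is in the spirit of the partitions of Göös, Pitassi and Watson (2017) and the measure decompositions of Eldan (2020).

## 6. Discussion

**Unrestricted readers at fixed strength (open).** Part (b) of Theorem 3.5 limits advance knowledge of the keys. Part (c) removes that limit but needs a weak mark and $n=O(\log N/\theta^2)$. We have not proved the trade-off with all these restrictions removed together.

**Limitations.** Our dictionaries need not be efficient, linear or robust to edits. The upper bounds therefore do not dispute the taxonomy of Li et al. in the bases that deployed detectors use. Key symbols are independent across users and positions, which idealizes pseudorandom keys. The memory theorem assumes a memoryless source.

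## 7. Conclusion

Minimized over dictionaries, the footprint measures only information mass. The distinction between an object and a property survives for stamps. With independent keys and a separating sampler, the smallest stamp is the whole compressed text until attribution becomes possible. From then on it is essentially the user's name.

## Appendix A. Deferred proofs

### A.1 Uniform covering (Lemma 3.3)

*Idea.* Contraction removes the nonlinearity, and a linear functional on a convex hull is maximized at a vertex.

Fix $\tau\ge0$ and a sign, and let $\varphi(y)=\pm(y-\tau)_+$. Put $\lambda=\varepsilon/(8L)$ and
$$W=\sup_{g\in\operatorname{conv}\mathcal F}\sum_s\big[\varphi(g(\xi_s))-\mathbb E\varphi(g(\xi_s))\big].$$
Symmetrization and Fact 2.5 give
$$\mathbb Ee^{\lambda W}\le\mathbb E\exp\Big(2\lambda\max_{f\in\mathcal F}\sum_s\sigma_sf(\xi_s)\Big)\le\sum_{f\in\mathcal F}\prod_s\mathbb E\cosh(2\lambda f(\xi_s))\le|\mathcal F|e^{4\lambda^2LN}.$$
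The last step uses $\cosh y\le1+y^2$ for $|y|\le1$, and $f^2\le L|f|$. Hence $\Pr[W>N\varepsilon]\le|\mathcal F|e^{-N\varepsilon^2/(16L)}$.

Take a union bound over both signs and all $\tau\in\varepsilon\mathbb Z\cap[0,L]$. Rounding $\tau\le L$ down to this grid raises both averages by amounts in $[0,\varepsilon]$. For $\tau>L$ both vanish. ∎

### A.2 The least footprint (Theorem 3.1)

*Idea.* A footprint of size $m$ bounds all the laws by $q^m$ times one reference law. Hashing attains this bound.

**Lower bound.** Suppose $(p'_s)$ has footprint $T$ with $|T|\le m$. Let $Q$ be the law on $\Sigma^{n'}$ with uniform kernels on $T$ and natural kernels elsewhere, chosen arbitrarily where undefined. Then $p'_s(x)\le q^mQ(\phi(x))$.

For each $x$ with $\hat p(x)>0$, at most a fraction $e^{-\gamma}$ of users have $p_s(x)\ge e^\gamma\hat p(x)$. Since $1-\mathrm{TV}(p_s,p_s')=\sum_x\min\{p_s(x),p_s'(x)\}$,
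$$1-d_\kappa(m)\le\Pr[p_S(X)<e^\gamma\hat p(X)\mid\kappa]+q^me^{-\gamma}.$$
The other users' keys are independent of $X$. By Markov's inequality, $\hat p(X)\le p_S(X)/N+np(X)$ with probability at least $1-1/n$. On that event,
$$p_S(X)/\hat p(X)\ge\tfrac12\min\{N,e^\iota/n\}.$$
Take $\gamma=(1-\delta/2)\Phi$ and apply Fact 2.4.

**Checksum.** Suppose $m\log q\ge n(J+5\varepsilon)$ for a fixed $\varepsilon>0$. Put
$$\mathcal G=\{x:p(x)\ge e^{-n(h+\varepsilon)}\},\qquad D=\lceil e^{n(h-J-3\varepsilon)}\rceil,$$
and draw a uniformly random function $g:\Sigma^n\to[D]$.

If a law has all but $\beta$ of its mass on points of probability at most $\zeta$, its image under $g$ has expected distance at most $\beta+\sqrt{D\zeta}$ from uniform. This is the leftover hash lemma. By Shannon–McMillan–Breiman and Fact 2.4, it applies to $p$ and to $p_K$ with $\zeta=e^{-n(h-J-2\varepsilon)}$ and $\mathbb E\beta\to0$. Thus the two images have expected distance $o(1)$. If $D=1$ this is trivial.

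Call $x$ *good* if $x\in\mathcal G$ and at most $q^m$ elements of $\mathcal G$ share its hash. Since $|\mathcal G|/D\le e^{n(J+4\varepsilon)}$, the expected $p$-mass of bad strings is $o(1)$. The same holds for $p_K$, whose mean is $p$. Fix a $g$ for which all these errors are $o(1)$.

Give a good $x$ the head $(0,g(x))$, followed by $m$ symbols indexing $x$ within its hash class in $\mathcal G$. Give a bad $x$ the head $(1,x)$, followed by $m$ fixed symbols. Pad the heads to a common length.

Let $p'_s$ draw the head from its natural law, then draw the tail from its conditional law under $p_s$. Use the natural conditional law if that is undefined. This family has footprint the last $m$ coordinates. Its distance from $p_s$ is the distance between the two head laws, which has mean $o(1)$.

**Conclusion.** Choose $\delta'>0$ with $(1+\delta)(J-\delta')>J$. If $\log N\ge n(J-\delta')$, the checksum applies. Otherwise $\mathbb EP_e\to0$, and Theorem 3.2(1) applies. Its proof below does not use Assumption 2.2. ∎

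### A.3 The least stamp (Theorem 3.2)

*Idea.* A stamp assigns one posterior to all texts in a fibre. We compare the true posteriors of two texts drawn from the same fibre.

**Part 1.** Let $\hat s$ be an optimal decoder. Define
$$f(x)=\big(\hat s(x),\lfloor n\log\ell_x(k_{\hat s(x)})\rfloor\big)$$
when $|\log\ell_x(k_{\hat s(x)})|\le n(J+1)$, and $f(x)=\bot$ otherwise. For large $n$ there are at most $Nn^3$ values.

In the dictionary $x\mapsto(f(x),x)$, the laws $p'_s(x)=p_s(f(x))\,p(x\mid f(x))$ form a stamp. On a fibre labelled by $s$, the ratio $p_s/p$ varies by a factor of at most $e^{1/n}$. Hence
$$d^{\rm st}_\kappa(m)\le P_e(\kappa)+\Pr[|\iota|>n(J+1)\mid\kappa]+1/n .$$
The middle term has mean $o(1)$.

**Part 2, reduction.** Put $L=N/n^2$, and define $v_x\in\mathbb R^N$ by
$$v_x(s)^2=N^{-1}\ell_x(k_s)\mathbf 1\{\ell_x(k_s)\le L\}.$$
Let $\mathsf A(x,x')=\mu[\sqrt{\ell_x\ell_{x'}}]\le1$. Apply Lemma 3.3 to the functions $\sqrt{\ell_x\ell_{x'}}\,\mathbf 1\{\ell_x,\ell_{x'}\le L\}$, with $\varepsilon=n^{-1/4}$ and $\tau=0$. With probability $1-o(1)$, for all $x,x'$,
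$$\langle v_x,v_{x'}\rangle\le\mathsf A(x,x')+2n^{-1/4}.\tag{1}$$
In particular $\|v_x\|\le2$.

Take any stamp, and let $f(x)$ be its first $m$ coordinates. Its joint law of user and text has the form $r(x)b_{f(x)}(s)$, where $r$ and each $b_y$ are probability vectors. Using $\min\{y,z\}\le\sqrt{yz}$,
$$1-\frac1N\sum_s\mathrm{TV}(p_s,p'_s)\le\Pr[\iota>\log L\mid\kappa]+\sum_x\sqrt{p(x)r(x)}\,\big\langle v_x,\sqrt{b_{f(x)}}\big\rangle.$$

Let $X,X'\sim p$ have the same value of $f$ and be conditionally independent given it. By Cauchy–Schwarz, the square of the last sum is at most
$$2\,\mathbb E_0\big\langle v_X,\sqrt{b_{f(X)}}\big\rangle\le2\,\mathbb E_0\big\|\mathbb E_0[v_X\mid f(X)]\big\|\le2\big(\mathbb E\langle v_X,v_{X'}\rangle\big)^{1/2}.$$
By (1), it suffices to show that $\mathbb E\,\mathsf A(X,X')\to0$, uniformly over $f$ with at most $e^{(h-\delta)n}$ values.

**Part 2, counting.** Choose $\beta<1/6$ with $H_{\rm b}(3\beta)+3\beta\log q\le\delta/4$. Call position $t$ *predictable* if some token has probability above $1-\beta$ given $X'_{<t}$. By Azuma's inequality, with probability $1-o(1)$, $X'$ differs from that token at no more than $2\beta n$ predictable positions.

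The affinity $\mathsf A$ is a product over positions of factors at most 1. If $X$ and $X'$ differ at more than $\beta n$ unpredictable positions, Assumption 2.2 gives $\mathsf A(X,X')\le e^{-c\beta n}$.

In the remaining case, reconstruct $X'$ from left to right. Guess the dominant token at predictable positions and $X_t$ elsewhere. At most $3\beta n$ corrections are needed. So $X'$ lies in a set $\mathcal C(X)$ of size at most $e^{\delta n/4}$.

With probability $1-o(1)$, uniformly in $f$, we have $p(X')\le e^{-(h-\delta/4)n}$ and the fibre of $X'$ has mass at least $e^{-(h-3\delta/4)n}$. Then $p(X'\mid f(X'))\le e^{-\delta n/2}$. Conditional independence gives
$$\Pr[X'\in\mathcal C(X)]\le e^{-\delta n/4}+o(1).$$
This proves part 2.

**Consequences.** Under the hypotheses of part 3, part 2 and Fact 2.4 give $\mathbb E\,d^{\rm st}_\kappa\ge\mathbb EP_e-o(1)$. With part 1, this proves part 3.

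Below $n^\star$, part 2 gives the lower bound $nh$, and the index of $x$ in a typical set gives a matching stamp. Above $n^\star$, combine part 1 with the lower bound of Theorem 3.1. ∎

### A.4 The profile envelope (Theorem 3.4)

*Idea.* Mutual information is, up to $o(n)$, an integral of the functionals in Lemma 3.3.

For $V=f(X)$, put $g_v=\mathbb E_0[\ell_X\mid V=v]$, and define
$$\mathsf E_\tau(V)=\mathbb E_0\,\mu[(g_V-\tau)_+],\qquad\hat{\mathsf E}_\tau(V)=\mathbb E_0\,\hat\mu[(g_V-\tau)_+].$$
Both lie in $[0,1]$. By Jensen's inequality, both are largest for $V=X$. Also
$$\mathbb E_\kappa\hat{\mathsf E}_\tau(X)=\mathsf E_\tau(X)\le\Pr[\iota>\log\tau].$$

Choose $\delta'>0$ with $n(J+2\delta')\le\log N$, and put $L=e^{n(J+\delta')}$. Apply Lemma 3.3 to $\{\min(\ell_x,L)\}$ with $\varepsilon=1/n$. With probability $1-o(1)$,
$$\sup_{f,\tau}|\hat{\mathsf E}_\tau(V)-\mathsf E_\tau(V)|\le2/n+\hat{\mathsf E}_L(X)+\mathsf E_L(X).$$
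So this supremum has mean $o(1)$. Splitting the integral at $L$ gives
$$\mathbb E_\kappa\max_f\int_1^\infty|\hat{\mathsf E}_\tau(V)-\mathsf E_\tau(V)|\frac{d\tau}\tau\le o(1)\log L+2\,\mathbb E(\iota-\log L)_+=o(n).$$

Now $\int_1^\infty(y-\tau)_+\,d\tau/\tau=(y\log y-y+1)\mathbf 1\{y\ge1\}$. The integrals of $\mathsf E_\tau$ and $\hat{\mathsf E}_\tau$ are therefore within 1 of, respectively,
$$I(K;V)\qquad\text{and}\qquad I_\kappa(S;V)+\mathrm{KL}(\hat p_V\|p_V).$$
The last divergence is at most $\mathrm{KL}(\hat p\|p)$. By Jensen's inequality over the other users' keys, its mean is at most $\mathbb E\log(1+e^\iota/N)=o(n)$. This proves the first claim.

For the second, $\sum_{t\le m}\nu(t)=I_\kappa(S;Y_{\le m})$, and $Y_{\le m}$ can be any function with at most $q^m$ values. Below $n^\star$, apply Fact 2.6. Above $n^\star$, take the decoded user modulo $q^m$ and apply Fano's inequality. ∎

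### A.5 Achievability and online readers (Theorem 3.5(a), (b))

Put $A=1/\min_a\pi(a)$. Then $w_a\le A$ and $B\le J\le\eta\log A$.

**Proof of (a).** Choose $r_0\in(0,\log q)$ with $B(r_0)\ge\eta r_0/(1+\delta/2)$. If $M/n<r_0$, read only the first $\lfloor M/r_0\rfloor$ tokens. If $M/n>\log q$, reduce $M$ to $n\log q$. After passing to a subsequence, we may therefore assume $M/n\to r>0$ and $\liminf nB(r)/\log N>1$.

By Fact 2.6, there is a quantizer of fixed block length, with rate below $r$, whose information per token exceeds $\limsup(\log N)/n$. The reader stores its outputs and one unfinished block. The keys form a random code for the resulting memoryless channel, so Shannon's coding theorem applies. ∎

The converses need two lemmas.

**Lemma A.1.** Let $Q_1,\dots,Q_t$ be random token laws with $\sum_i\mathbb E\,\mathrm{KL}(Q_i\|\pi)\le M'$ and $\bar Q:=t^{-1}\sum_i\mathbb EQ_i\le(1+\zeta)\pi$. Then
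$$\sum_i\mathbb E\Psi(Q_i)\le tB(M'/t)+2\eta\zeta t\log A .$$

*Proof.* The case $\zeta=0$ is the definition of $B$. Otherwise, with probability $1/(1+\zeta)$ take $Q_i$ for a uniform $i$. With the remaining probability take $((1+\zeta)\pi-\bar Q)/\zeta$. This random law has mean $\pi$ and mean divergence at most $M'/t+\zeta\log A$. Thus
$$t^{-1}\sum_i\mathbb E\Psi(Q_i)\le(1+\zeta)B(M'/t+\zeta\log A).$$
Now use the Lipschitz bound and $B\le\eta\log A$. ∎

**Lemma A.2.** For each $\delta>0$ there is $c'>0$, independent of $n$ and $M$, with the following property. Let $Z=f(X)$ have at most $e^M$ values, and put $g_z=\mathbb E_0[\ell_X\mid Z=z]$. For a fresh key $K$, with $X\sim p_K$,
$$\Pr[g_Z(K)>e^\gamma]\le e^{-c'\gamma}\qquad\text{whenever }\gamma\ge(1+\delta)nB(M/n).$$

*Proof.* Let the event have probability $e^{-\rho}$, and let $\tilde P$ be the law conditioned on it. Put $V_t=(Z,K(1),\dots,K(t-1),X_{<t})$. Let $Q_t$ and $\omega_t$ be the laws of $X_t$ and $K(t)$ given $V_t$ under $\tilde P$.

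Each $g_z$ is a probability density with respect to $\mu^n$. The chain rule and convexity of relative entropy give
$$\begin{aligned}
\gamma\le\tilde{\mathbb E}\log g_Z(K)&\le\tilde{\mathbb E}\,\mathrm{KL}(\tilde P_{K|Z}\|\mu^n)\le\sum_t\tilde{\mathbb E}\,\mathrm{KL}(\omega_t\|\mu),\\
\sum_t\tilde{\mathbb E}\,\mathrm{KL}(\omega_t\|w_{Q_t}\mu)&\le\tilde{\mathbb E}\,\mathrm{KL}(\tilde P_{K|X}\|P_{K|X})\le\rho,\\
\sum_t\tilde{\mathbb E}\,\mathrm{KL}(Q_t\|\pi)&\le\tilde{\mathbb E}\,\mathrm{KL}(\tilde P_{KX|Z}\|P_{KX})\le M+\rho.
\end{aligned}$$

For $\beta>0$, the variational formula for relative entropy gives
$$\mathrm{KL}(\omega\|\mu)\le(1+\beta^{-1})\mathrm{KL}(\omega\|w_Q\mu)+\beta^{-1}\log\int w_Q^{1+\beta}d\mu .$$
On $[0,A]$, comparing second derivatives gives
$$y^{1+\beta}-1-(1+\beta)(y-1)\le\beta(1+\beta)A^\beta(y\log y-y+1).$$
Writing $\psi=\sum_t\tilde{\mathbb E}\Psi(Q_t)$, we obtain
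$$\gamma\le(1+\beta^{-1})\rho+(1+\beta)A^\beta\psi.\tag{2}$$

Suppose $\rho<c'\gamma$. Choose $r_0>0$ such that $\eta r\le(1+\delta/2)B(r)$ on $[0,r_0]$.

- If $M/n\le r_0$, then $\psi\le\eta(M+\rho)\le(1+\delta/2)nB(M/n)+\rho$.
- Otherwise $n\le\gamma/B(r_0)$. The average token marginal under $\tilde P$ has divergence at most $\rho/n$ from $\pi$. By Pinsker's inequality, Lemma A.1 applies with $\zeta=A\sqrt{\rho/n}$. It gives $\psi\le nB(M/n)+\rho+2A\sqrt{n\rho}\,\log A$.

In both cases $\psi\le\big(\frac{1+\delta/2}{1+\delta}+O(\sqrt{c'})\big)\gamma$. Choosing $\beta$ small, and then $c'$ small, contradicts (2). ∎

**Proof of (b).** *Idea.* We show inductively that the reader's states are no more informative on the registry than on fresh keys.

First fix the advice. Put $L=N^{1-\delta/2}$ and $\varepsilon=N^{-\delta/8}$, and take $c<\delta/32$. For the realized update maps, let $g_{t,z}(k)$ be the likelihood ratio of the event $Z_t=z$ under key $k$. Then
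$$g_{t,z}(k)=\mathbb E_0[g_{t-1,Z_{t-1}}(k)\,w_{X_t}(k(t))\mid Z_t=z].$$
Define truncated versions by $\tilde g_0=1$ and
$$g'_{t,z}(k)=\mathbb E_0[\tilde g_{t-1,Z_{t-1}}(k)\,w_{X_t}(k(t))\mid Z_t=z],\qquad\tilde g_{t,z}=\min(g'_{t,z},L).$$
Thus $\tilde g\le g'\le g$.

For nonnegative weights $Q$ on states, with total $|Q|$, write $g_{t,Q}=\sum_zQ(z)g_{t,z}$, and likewise for $g'$ and $\tilde g$. We claim that with high probability, for all $t$, $Q$ and $\tau\ge0$,
$$\hat\mu[(g'_{t,Q}-\tau)_+]\le\mu[(g_{t,Q}-\tau)_+]+4t\varepsilon|Q|.\tag{3}$$

Condition on the first $t-1$ columns of the registry, and assume (3) at $t-1$. Because the reader is online, the numbers $\tilde g_{t-1,z}(k_s)$ are now fixed. By (3) with $\tau=0$, their averages over $s$ are at most 2. Apply Lemma 3.3 to $\xi_s=(s,k_s(t))$ and the functions
$$(s,u)\mapsto\tfrac12\tilde g_{t-1,z}(k_s)w_a(u).$$
There are at most $q^t$ of these for reachable states $z$, and each is bounded by $LA$. The failure probability is $\exp(-\Omega(N^{\delta/4}))$.

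Whatever $F_t$ is, we can write
$$g'_{t,Q}(k)=\sum_{z,a}Q'(z,a)\tilde g_{t-1,z}(k)w_a(k(t)),\qquad |Q'|=|Q|.$$
Put $Q_u(z)=\sum_aQ'(z,a)w_a(u)$, so that $\int|Q_u|\,d\mu=|Q|$. The lemma, followed by the induction hypothesis, gives
$$\begin{aligned}
\hat\mu[(g'_{t,Q}-\tau)_+]&\le\int\hat\mu[(\tilde g_{t-1,Q_u}-\tau)_+]\,\mu(du)+4\varepsilon|Q|\\
&\le\int\mu[(g_{t-1,Q_u}-\tau)_+]\,\mu(du)+4t\varepsilon|Q|.
\end{aligned}$$
The last integral equals $\mu[(g_{t,Q}-\tau)_+]$. This proves (3). The failure probability permits a union bound over all $t$ and all advice strings.

The mass $\mathbb E_0\hat\mu[\tilde g_{t,Z_t}]$ starts at 1. At step $t$ it decreases by $\mathbb E_0\hat\mu[(g'_{t,Z_t}-L)_+]$. Since $\log L\ge(1+\delta/2)tB(M/t)$, inequality (3) and Lemma A.2 bound this decrease by $L^{-c'}+4t\varepsilon$.

The success probability is at most $N^{-1}\mathbb E_0\max_sg_{n,Z_n}(k_s)$. Separating $\tilde g$ from the discarded mass bounds it by
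$$L/N+nL^{-c'}+4n^2\varepsilon .$$
For small enough $c$, this is at most $N^{-c}$. ∎

### A.6 Unrestricted readers (Theorem 3.5(c))

*Idea.* Refine each state until no sizeable part of it has a very different mean. A product function then dominates its likelihood.

**Lemma A.3 (Stable pieces).** Let $\alpha$ be a Hilbert-space-valued variable on a finite probability space, with $\|\alpha\|^2\le R$. Write $\alpha_E=\mathbb E[\alpha\mid E]$. For $d\ge1$ and $\sigma>0$ there is an event $E$ with $\Pr[E]\ge\frac12e^{-Rd/\sigma^2}$ such that
$$E'\subseteq E,\quad\Pr[E'\mid E]\ge e^{-d}\quad\Longrightarrow\quad\|\alpha_{E'}-\alpha_E\|\le4\sigma .$$

*Proof.* Let $F$ maximize $\|\alpha_F\|^2+(\sigma^2/d)\log\Pr[F]$. Comparison with the whole space gives $\Pr[F]\ge e^{-Rd/\sigma^2}$.

Put $W=\langle\alpha-\alpha_F,\alpha_F\rangle$. By maximality, every $E'\subseteq F$ of positive probability satisfies
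$$\|\alpha_{E'}-\alpha_F\|^2+2\,\mathbb E[W\mid E']\le\frac{\sigma^2}d\log\frac1{\Pr[E'\mid F]}.\tag{4}$$
Taking $E'=F\cap\{W>0\}$ shows that $\mathbb E[W_+\mid F]\le\sigma^2/2$. Since $\mathbb E[W\mid F]=0$, the event $E=F\cap\{W\ge-\sigma^2\}$ has $\Pr[E\mid F]\ge1/2$.

For $E'$ as in the statement, (4) gives $\|\alpha_{E'}-\alpha_F\|^2\le4\sigma^2$. This includes $E'=E$, and the triangle inequality finishes the proof. ∎

**Step 0: parameters.** Put
$$b=\lceil16\Lambda/\delta\rceil,\quad c_0=\frac{\delta^2}{72\Lambda},\quad\varepsilon=2^{-b-2}c_0,\quad R=\Lambda\log N,\quad L=N^{1-\delta/2}.$$
None of these depends on $\theta$. Assume $\theta\le1/2$. By Pinsker's inequality,
$$\Psi(Q)\le\int(w_Q-1)^2d\mu\le\theta^2\|Q-\pi\|_1^2\le2\theta^2\,\mathrm{KL}(Q\|\pi),$$
so $\eta\le2\theta^2$.

Divide the positions into $b$ consecutive blocks, each of length at most $\delta\log N/(8\theta^2)$. Let block $j$ end at $t_j$ and contain the text $X^{(j)}$. Write
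$$W_j(k)=\prod_{i\in\text{block }j}w_{X_i}(k(i)),\qquad\tilde W_j=\min(W_j,N^{\delta/4}).$$
For every key, $\mathbb E_0W_j=1$ and $\mathbb E_0W_j^2\le N^{\delta/8}$. Therefore
$$\mathbb E_0(W_j-\tilde W_j)\le N^{-\delta/8}.\tag{5}$$

For a vector $\alpha=(w_{Q_i}-1)_{i\le t}\in L^2(\mu)^t$, we have $\|\alpha\|^2\le\theta^2n\le R$. Define
$$\Gamma_\alpha(k)=\prod_{i\le t}(1+\alpha_i(k(i))),\qquad\tilde\Gamma_\alpha=\min(\Gamma_\alpha,L).$$

**Step 1: one property of the registry.** Let $\mathcal F$ contain all functions $-\tilde\Gamma_\alpha$. Let it also contain all functions $\tilde\Gamma_\alpha\tilde W_j$, where $\alpha$ has length $t_{j-1}$ and the text of block $j$ is arbitrary. These functions are bounded in absolute value by $N^{1-\delta/4}$ and have $L^1$ norm at most 1.

Rounding the $Q_i$ to precision $2^{-n}/(qnN)$ gives a uniform $1/N$-net of $\mathcal F$ of size $\exp(O(\log^2N))$. Apply Lemma 3.3 to the net with accuracy $N^{-\delta/16}$. With probability $1-o(1)$,
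$$\hat\mu[g_+]\le\mu[g_+]+4N^{-\delta/16}\qquad\text{for all }g\in\operatorname{conv}\mathcal F.\tag{6}$$
Fix such a registry and any reader. In Steps 2–4, probabilities over texts refer to $X\sim p$.

**Step 2: refine the states.** We construct variables $V_j$ that determine $Z_{t_j}$ and are functions of $(V_{j-1},X^{(j)})$. Let $V_0$ be constant. Given $V_{j-1}$, put
$$\alpha^j=\mathbb E_0\big[(w_{X_i}-1)_{i\le t_j}\mid V_{j-1},X^{(j)}\big].$$
Partition the values of $(V_{j-1},X^{(j)})$ according to $Z_{t_j}$. In each class, apply Lemma A.3 with $d=8R$ and $16\sigma\sqrt R=\varepsilon\log N$. Remove the resulting piece, and repeat on the remainder until nothing is left. Let $V_j$ name the piece.

Each piece takes at least a fraction $N^{-C}$ of the current remainder, where $C=2048\Lambda^3/\varepsilon^2+1$. Classes of mass below $e^{-M}/N$ have total mass at most $1/N$. So do the pieces removed after the remainder has fallen below $1/N$ of its class. Except with probability $2/N$, the realized value $v$ of $V_j$ therefore satisfies
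$$\Pr[V_j=v]\ge e^{-M}N^{-C-2}.\tag{7}$$

Put $\bar\alpha^j=\mathbb E_0[\alpha^j\mid V_j]$ and $\Gamma_j=\Gamma_{\bar\alpha^j}$. By the tower property, $\bar\alpha^j_i=w_{Q_i}-1$, where $Q_i$ is the law of $X_i$ given $V_j$. Independence of the blocks gives $\Gamma_{\alpha^j}=\Gamma_{j-1}W_j$. Define
$$\Xi_j=\mathbb E_0[\Gamma_{j-1}W_j\mid V_j].$$

**Step 3: domination by a product.** Fix a piece with mean $\bar\alpha$. Let $\alpha,\alpha'$ be independent copies of $\alpha^j$ on it. Expanding each coordinate about $\bar\alpha_i$,
$$\mu[\Xi_j^2/\Gamma_j]=\mathbb E\prod_i\Big(1+\int\frac{(\alpha_i-\bar\alpha_i)(\alpha'_i-\bar\alpha_i)}{1+\bar\alpha_i}\,d\mu\Big)\le\mathbb E\,e^{\langle\alpha-\bar\alpha,\,y\rangle},$$
where $y_i=(\alpha'_i-\bar\alpha_i)/(1+\bar\alpha_i)$. Each factor in the product is positive, being the integral of $(1+\alpha_i)(1+\alpha_i')/(1+\bar\alpha_i)$.

We have $\|y\|\le4\sqrt R$, so the exponent is at most $8R$. For fixed $y$, it exceeds $16\sigma\sqrt R$ with probability less than $e^{-d}$. Otherwise, conditioning on that event would move the mean by more than $4\sigma$, contrary to Lemma A.3.

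Thus $\mu[\Xi_j^2/\Gamma_j]\le N^\varepsilon+1$. For every $D>0$, it follows that
$$\mu[(\Xi_j-D\Gamma_j)_+]\le2N^\varepsilon/D.\tag{8}$$

**Step 4: the product is usually below $L$.** Write $t=t_j$. On (7),
$$\sum_{i\le t}\mathrm{KL}(Q_i\|\pi)\le M+(C+2)\log N .$$
The average $t^{-1}\sum_iQ_i$ is the conditional mean of the empirical token distribution. By conditional Jensen and Hoeffding's lemma, it is at most $(1+A\sqrt{\log N/t})\,\pi$, except with probability $q/N^2$.

Outside these exceptions, Lemma A.1 gives
$$\sum_i\Psi(Q_i)\le\Big(1-\delta+2\theta^2(C+2)+4\theta A\sqrt\Lambda\,\log A\Big)\log N .$$
Choose $\theta_0$ so that this is at most $(1-3\delta/4)\log N$.

Under the product law $\Gamma_j\,d\mu^n$, the variable $\log\Gamma_j$ has mean $\sum_i\Psi(Q_i)$. It is a sum of independent terms, each with range at most $3\theta$. By Hoeffding's inequality, it exceeds $\log L$ with probability at most $N^{-c_0}$. Including the exceptional states, for large $N$,
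$$\mathbb E_0\,\mu[\Gamma_j-\tilde\Gamma_j]\le2N^{-c_0}.\tag{9}$$

**Step 5: transfer to the registry.** Let $G_j(k)$ be the likelihood ratio of the realized $V_j$ under key $k$. Then $G_0=1$ and $G_j=\mathbb E_0[G_{j-1}W_j\mid V_j]$. Put
$$C_j=N^{2\varepsilon(2^j-1)},\qquad e_j=\mathbb E_0\,\hat\mu[(G_j-C_j\tilde\Gamma_j)_+],$$
so that $e_0=0$. Pointwise,
$$G_{j-1}W_j\le G_{j-1}(W_j-\tilde W_j)+(G_{j-1}-C_{j-1}\tilde\Gamma_{j-1})_+W_j+C_{j-1}\tilde\Gamma_{j-1}\tilde W_j .$$

Let $D=C_j/C_{j-1}$ and $\tilde\Xi_j=\mathbb E_0[\tilde\Gamma_{j-1}\tilde W_j\mid V_j]\le\Xi_j$. Condition the last inequality on $V_j$, and use (5) and independence of the blocks. This gives
$$e_j\le N^{-\delta/8}+e_{j-1}+C_{j-1}\,\mathbb E_0\,\hat\mu[(\tilde\Xi_j-D\tilde\Gamma_j)_+].$$

For every value of $V_j$, the function $(\tilde\Xi_j-D\tilde\Gamma_j)/(1+D)$ lies in $\operatorname{conv}\mathcal F$. Apply (6), then (8) and (9). Since $c_0\le\delta/16$,
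$$e_j\le e_{j-1}+N^{-\delta/8}+2N^\varepsilon C_{j-1}^2/C_j+10\,C_jN^{-c_0}.$$
By our choices, $N^\varepsilon C_{j-1}^2/C_j=N^{-\varepsilon}$ and $C_j\le N^{c_0/2}$. Hence $e_b=O(N^{-\varepsilon})$.

Finally, $V_b$ determines the reader's last state. Its success probability is at most
$$N^{-1}\,\mathbb E_0\max_sG_b(k_s)\le e_b+C_bL/N=O(N^{-\varepsilon}).$$
Property (6) does not depend on the reader, so this bound holds for all readers at once. Take $c=\varepsilon/2$. ∎
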